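\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\eps}{\varepsilon}

\title{A Fixed Penalty Suffices for Online Convex Optimization\\
with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Convex Optimization with adversarial constraints (COCO), a learner
acts before seeing each round's cost and constraint, and is judged after $T$
rounds by its regret and its cumulative constraint violation (CCV). Sinha and
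Vaze (2025) showed that, in dimension $d$ and for every $\beta\in[0,1]$, regret
$\tilde O(\sqrt{dT}+T^\beta)$ is achievable together with CCV
$\tilde O(dT^{1-\beta})$. Their proof combines an exponential Lyapunov function,
an adaptive regret bound for unbounded losses, and a covering argument. We give
a short proof that needs none of these. The learner multiplies the weight of each
action by $1-\eps f_t-g_t/2$, where $f_t$ is the cost, $g_t$ is the violation and
$\eps$ is fixed, and plays the weighted mean. Bounding the total weight from both
sides yields one linear inequality, from which both guarantees are read off. The
proof treats the \textsc{Constrained Expert} problem and the general convex
problem together, saves a factor of $\ln T$ in the CCV, and does not use
Lipschitz continuity. For smooth functions, fixed-step gradient descent satisfies
the same inequality. As a by-product, the trade-off can be removed: with
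restarts, $O(\sqrt{dT\ln T})$ regret and $O(d\ln^2T)$ CCV hold simultaneously.
\end{abstract}

\section{Introduction}

Online Convex Optimization is a game of $T$ rounds played on a convex decision
set $\X\subset\mathbb R^d$ of diameter $D<\infty$. In round $t$ the learner
commits to a point $x_t\in\X$, and only then sees the convex cost $f_t$ by which
it is charged. Its regret over the first $n$ rounds against an action $x^\star$ is
\[
 \Reg_n(x^\star)=\sum_{t=1}^n\big(f_t(x_t)-f_t(x^\star)\big).
\]
In the version with adversarial constraints (COCO), each cost comes with a second
convex function $g_t\ge0$, which measures how badly an action violates that
round's constraint. The cumulative constraint violation is
\[
 \CCV_n=\sum_{t=1}^n g_t(x_t).
\]
Throughout the paper we work under the two standing assumptions of \citet{SV25}.

\begin{assumption}[Boundedness]\label{a:bdd}
Every $f_t$ and $g_t$ maps $\X$ into $[0,1]$.
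\end{assumption}

\begin{assumption}[Feasibility]\label{a:feas}
Some $x^\star\in\X$ satisfies $g_t(x^\star)=0$ for all $t$. Any such action is
called feasible.
\end{assumption}

\paragraph{Goal:} We seek a policy that has small CCV and small regret against
every feasible action. As in \citet{SV25}, the learner knows $T$ and sees $f_t$
and $g_t$ in full after acting. Our policies are deterministic and our bounds
hold for every sequence of functions, so the adversary may be adaptive.
Asymptotic statements assume $T\ge2$.

\subsubsection*{Background and Our Contribution}

The main result of \citet{SV25} is that the CCV can be pushed below $\sqrt T$ by
allowing more regret. For each $\beta\in[0,1]$, they give a policy for $N$
experts (their Theorem~2) with
\begin{equation}\label{e:sv-exp}
 \Reg_T(x^\star)=O\big(\sqrt{T\ln N}+T^\beta+\ln N\big),\qquad
 \CCV_T=O\big(T^{1-\beta}\ln N\ln T\big).
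\end{equation}
From it they derive a policy for convex Lipschitz functions (their Theorem~3) with
\begin{equation}\label{e:sv-cvx}
 \Reg_T(x^\star)=O\big(\sqrt{dT\ln T}+T^\beta+d\ln T\big),\qquad
 \CCV_T=O\big(dT^{1-\beta}\ln^2T\big).
\end{equation}
Their Theorem~5 is an analogue for smooth functions.

In their approach, the constraint is weighted by an exponential function of the
violation incurred so far. The resulting losses have no bound known in advance,
so they first develop a small-loss regret bound for Hedge with a learning rate
that adapts to a growing scale. They insert this bound into a Lyapunov drift
inequality, solve the resulting nonlinear inequality for the CCV and the regret,
and discretize $\X$ to reach the convex case.

We show that the weight on the constraint can be held fixed, and so can the
learning rate. The analysis then reduces to a single linear inequality,
\begin{equation}\label{e:key}
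 \boxed{\ \eps\,\Reg_n(x^\star)+\tfrac12\CCV_n\ \le\ C+\eps^2n\qquad(n\le T),\ }
\end{equation}
in which $\eps\in(0,\frac12]$ is a parameter of the policy and $C$ depends on the
setting. Section~\ref{s:prelim} proves \eqref{e:key} and chooses $\eps$.
Sections~\ref{s:expert} and~\ref{s:convex} compute $C$, which gives
\eqref{e:sv-exp} and \eqref{e:sv-cvx} with one logarithm fewer in the CCV.
Section~\ref{s:smooth} does the same for smooth functions. Note that the policy is
simplified along with the proof: we establish the guarantees of \citet{SV25} in
their model, and do not re-analyze their particular algorithms.

Section~\ref{s:restart} is not needed for these results. It uses \eqref{e:key}
once more to show that a single policy attains the regret bounds in
\eqref{e:sv-exp}--\eqref{e:sv-cvx} for $\beta=0$ and the CCV bounds for
$\beta=1$. Table~\ref{t:summary} lists the guarantees.

\begin{table}[ht]
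\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Setting\\
\midrule
\citet{SV24} & $\sqrt T$ & $\sqrt T\ln T$ & Lipschitz\\
\citet{BMV26a} & $\sqrt T$ & $T^{1/3}$ & Lipschitz, $d=2$\\
\midrule
\citet{SV25} & $\sqrt{T\ln N}+T^\beta$ & $T^{1-\beta}\ln N\ln T$ & $N$ experts\\
\textbf{Theorem~\ref{t:expert}} & $\sqrt{T\ln N}+T^\beta$ & $T^{1-\beta}\ln N$ & $N$ experts\\
\textbf{Theorem~\ref{t:restart}} & $\sqrt{T\ln N}$ & $\ln N\ln T$ & $N$ experts\\
\midrule
\citet{SV25} & $\sqrt{dT\ln T}+T^\beta$ & $dT^{1-\beta}\ln^2T$ & Lipschitz, dimension $d$\\
\textbf{Theorem~\ref{t:convex}} & $\sqrt{dT\ln T}+T^\beta$ & $dT^{1-\beta}\ln T$ & dimension $d$\\
\textbf{Theorem~\ref{t:restart}} & $\sqrt{dT\ln T}$ & $d\ln^2T$ & dimension $d$\\
\midrule
\citet{SV25} & $\sqrt{MT}+T^\beta$ & $MT^{1-\beta}\ln T$ & $M$-smooth\\
\textbf{Theorem~\ref{t:smooth}} & $\sqrt{MT}+T^\beta$ & $MT^{1-\beta}$ & $M$-smooth\\
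\bottomrule
\end{tabular}
\caption{Upper bounds for COCO, up to constant factors. The diameter and the
Lipschitz constant are treated as constants, and $\beta\in[0,1]$ is arbitrary.}
\label{t:summary}
\end{table}

\paragraph{Intuition for the proof:} Suppose that weights are multiplied by
$1-\ell_t$ in each round. The usual analysis has one second-order error term,
$\ell_t(x^\star)^2$, and this term involves only the comparator. If
$\ell_t=\eps f_t+g_t/2$ and $x^\star$ is feasible, the term is at most $\eps^2$.
The constraint can therefore be learned at a constant rate for free, while the
cost is learned at the slower rate $\eps$. The idea of exploiting the comparator's
zero violation through a small-loss bound is due to \citet{SV25}. Our observation
is that this idea makes the Lyapunov function unnecessary.

\subsection{Prior work}

\citet{MJY12} considered gradient descent with a fixed penalty for a
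time-invariant constraint. Their analysis did not yield $O(\sqrt T)$ regret
together with sublinear violation, and they turned to an adaptive multiplier. The
device of extracting a violation bound from the trivial estimate $\Reg_T\ge-T$,
which we also use, appears in their work and in \citet{SV25}. For adversarial
constraints and $O(\sqrt T)$ regret, adaptive penalties give CCV $O(T^{3/4})$
\citep{GLWY22} and $O(\sqrt T\ln T)$ \citep{SV24}.

A second line of work uses projections. \citet{VS25} project gradient steps onto
the intersection of all past constraint sets and obtain $O(\sqrt T)$ regret. The
CCV of their policy is $O(T^{1/3})$ in the plane \citep{BMV26a} and $O(\sqrt T)$
in any fixed dimension \citep{SS26}, but it can be $\Omega(T^{(d-1)/(2d)})$
\citep{BMV26b}. \citet{CLASP} use projections to obtain
$O(T^{\max(\beta,1-\beta)})$ regret and an $O(T^{1-\beta})$ bound on the sum of
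\emph{squared} violations, a result close in spirit to the smooth case.

The tools used below are classical, and we prove what we need of them. The
total-weight argument comes from \citet{LW94}. The linear update, with the
estimate $1-y\ge e^{-y-y^2}$, is that of the Prod algorithm of \citet{CMS07}; see
also \citet{AHK12}. Playing a weighted mean over a convex set is the universal
portfolio of \citet{Cover91}, and the shrinking argument of
Section~\ref{s:convex} is due to \citet{BK99}; see also \citet{HAK07}.
Section~\ref{s:smooth} combines the analysis of \citet{Z03} with the
self-bounding property of smooth functions, as in \citet{SST10}.
Section~\ref{s:restart} is a doubling trick in which earlier gains pay for later
risks. \citet{EKMW08} and \citet{KP11} use gains in a related way, for a
different problem.

\section{Preliminaries: Multiplicative Weights with a Fixed Penalty}\label{s:prelim}

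Algorithm~\ref{alg} keeps a weight $w_t(x)$ for each action and plays the
weighted mean under a prior $\mu$. Since $\eps\le\frac12$, its multipliers $r_t$
are non-negative and concave on $\X$.

\begin{algorithm}[ht]
\caption{Multiplicative weights with a fixed penalty}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a probability measure $\mu$ on $\X$ and a number $\eps\in(0,\frac12]$.
\State \textbf{Initialization:} $w_0\equiv1$ and $W_0=1$.
\For{$t=1,\dots,T$}
 \State Play $x_t=W_{t-1}^{-1}\int x\,w_{t-1}(x)\,d\mu(x)$, then observe $f_t$ and $g_t$.
 \State Set $r_t=1-\eps f_t-\frac12g_t$, \ $w_t=w_{t-1}r_t$, \ and \ $W_t=\int w_t\,d\mu$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:key}
Let $x^\star$ be feasible, and suppose that
\begin{equation}\label{e:prior}
 W_n\ge e^{-C}w_n(x^\star)\qquad\text{for all }n\le T.
\end{equation}
Then Algorithm~\ref{alg} satisfies \eqref{e:key}.
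\end{lemma}

\begin{proof}
We have $1-y\ge e^{-y-y^2}$ for $y\in[0,\frac12]$.\footnote{The function
$\ln(1-y)+y+y^2$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)\ge0$ on this
interval.} Since $g_t(x^\star)=0$, it follows that
\[
 r_t(x^\star)=1-\eps f_t(x^\star)\ \ge\ \exp\big(-\eps f_t(x^\star)-\eps^2\big).
\]
In particular, \eqref{e:prior} makes every $W_n$ positive, so the policy is well
defined. Under the probability measure $w_{t-1}\,d\mu/W_{t-1}$, the mean of $x$ is
$x_t$ and the mean of $r_t$ is $W_t/W_{t-1}$. Jensen's inequality and
$1-y\le e^{-y}$ therefore give
\[
 W_t/W_{t-1}\ \le\ r_t(x_t)\ \le\ \exp\big(-\eps f_t(x_t)-\tfrac12g_t(x_t)\big).
\]
Multiplying each display over $t\le n$ and using \eqref{e:prior}, we obtain
\[
 -C-\eps\sum_{t=1}^nf_t(x^\star)-\eps^2n\ \le\ \ln W_n\ \le\
 -\eps\sum_{t=1}^nf_t(x_t)-\tfrac12\CCV_n ,
\]
which is \eqref{e:key}.
\end{proof}

It remains to choose $\eps$.

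\begin{lemma}\label{l:tune}
Let $C>0$ and $\beta\in[0,1]$. If \eqref{e:key} holds with
\begin{equation}\label{e:eps}
 \eps=\min\big\{\tfrac12,\ \sqrt{C/T},\ CT^{-\beta}\big\},
\end{equation}
then $\Reg_T(x^\star)\le2\sqrt{CT}+T^\beta$ and $\CCV_T\le5CT^{1-\beta}$.
\end{lemma}

\begin{proof}
\textbf{1. The CCV.} Substituting $\Reg_T(x^\star)\ge-T$ in \eqref{e:key} gives
\[
 \CCV_T\le2C+2(\eps+\eps^2)T\le2C+3\eps T\le5CT^{1-\beta}.
\]
\textbf{2. The regret.} If $\eps=\frac12$, then $\sqrt{C/T}\ge\frac12$, and so
$\Reg_T(x^\star)\le T\le2\sqrt{CT}$. Otherwise, substituting $\CCV_T\ge0$ in
\eqref{e:key} gives
\[
 \Reg_T(x^\star)\le C/\eps+\eps T\le\max\{\sqrt{CT},T^\beta\}+\sqrt{CT}.\qedhere
\]
\end{proof}

\section{The \textsc{Constrained Expert} Problem: Uniform Prior on the Experts}\label{s:expert}

Here $\X$ is the probability simplex on $N\ge2$ experts, whom we identify with
its vertices $e_1,\dots,e_N$, and the functions $f_t,g_t$ are linear. Take $\mu$
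uniform on the vertices. Algorithm~\ref{alg} then gives expert $i$ the probability
\[
 x_t(i)\ \propto\ \prod_{s<t}\big(1-\eps f_s(e_i)-\tfrac12g_s(e_i)\big),
\]
which takes $O(N)$ operations per round.

\begin{theorem}\label{t:expert}
Let $\beta\in[0,1]$, and choose $\eps$ by \eqref{e:eps} with $C=\ln N$. Under
Assumptions~\ref{a:bdd} and~\ref{a:feas}, the above policy satisfies, for every
feasible $x^\star$,
\[
 \Reg_T(x^\star)\le2\sqrt{T\ln N}+T^\beta,\qquad \CCV_T\le5\,T^{1-\beta}\ln N.
\]
In particular, $\beta=1$ gives $\CCV_T\le5\ln N$.
\end{theorem}

\begin{proof}
The weights are non-negative, so $W_n\ge w_n(e_i)/N$ for every $i$. By
Lemma~\ref{l:key}, inequality \eqref{e:key} holds with $C=\ln N$ for every
feasible expert. A feasible point of the simplex is a mixture of feasible
experts, so it satisfies \eqref{e:key} by linearity. Now apply
Lemma~\ref{l:tune}.
\end{proof}

\section{General Convex Costs and Constraints}\label{s:convex}

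Now let $\X\subset\mathbb R^d$ be any bounded convex set, and let $f_t,g_t$ be
convex. No Lipschitz condition is imposed.

\paragraph{Algorithm:} Run Algorithm~\ref{alg} with $\mu$ the uniform
distribution on $\X$, with volume measured in the affine hull of
$\X$.\footnote{The integrals exist because a convex function is continuous on the
relative interior of $\X$, which has full measure. The mean $x_t$ also lies in
the relative interior.}

\paragraph{Analysis:} Put $\delta=1/(T+1)$, and shrink $\X$ towards a feasible
point $x^\star$:
\[
 S=\{(1-\delta)x^\star+\delta y:\ y\in\X\}\subseteq\X,\qquad \mu(S)\ge\delta^d.
\]
Each $r_t$ is concave and non-negative, so $r_t\ge(1-\delta)r_t(x^\star)$ on $S$.
Hence, for $n\le T$,
\[
 W_n\ \ge\ \int_Sw_n\,d\mu\ \ge\ \delta^d(1-\delta)^Tw_n(x^\star)\ \ge\
 \frac{w_n(x^\star)}{e\,(T+1)^d},
\]
where the last step uses $(1+1/T)^T\le e$. This is \eqref{e:prior} with
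$C=1+d\ln(T+1)$, and Lemmas~\ref{l:key} and~\ref{l:tune} yield the main theorem.

\begin{theorem}\label{t:convex}
Let $\beta\in[0,1]$, and choose $\eps$ by \eqref{e:eps} with $C=1+d\ln(T+1)$.
Under Assumptions~\ref{a:bdd} and~\ref{a:feas}, Algorithm~\ref{alg} with the
uniform prior satisfies, for every feasible $x^\star$,
\begin{align*}
 \Reg_T(x^\star)&\le2\sqrt{CT}+T^\beta=O\big(\sqrt{dT\ln T}+T^\beta\big),\\
 \CCV_T&\le5CT^{1-\beta}=O\big(dT^{1-\beta}\ln T\big).
\end{align*}
\end{theorem}

\noindent\textbf{Remark:} If the functions are $G$-Lipschitz, as in \citet{SV25},
the integrals can be replaced by sums of $O(T^d)$ terms, matching their running
time. Let $\mu$ be uniform on a maximal $\rho$-separated subset of $\X$, where
$\rho=\delta/(2G)$. By comparing volumes, this subset has $N\le(1+2D/\rho)^d$
points. One of them, $z$, lies within $\rho$ of $x^\star$. Since
$r_t(x^\star)\ge\frac12$, we have
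$r_t(z)\ge r_t(x^\star)-\delta/2\ge(1-\delta)r_t(x^\star)$. Thus \eqref{e:prior}
holds with $C=1+\ln N$, which is $O(d\ln T)$ for fixed $G$ and $D$.

\section{Smooth Convex Costs and Constraints}\label{s:smooth}

For smooth functions, gradient descent with a fixed penalty and a fixed step
satisfies \eqref{e:key} with a constant that does not depend on the dimension.

\begin{assumption}[Smoothness]\label{a:smooth}
The set $\X$ is closed, with $D>0$. Each $f_t$ and $g_t$ is a non-negative convex
function on $\mathbb R^d$ with $M$-Lipschitz gradient, where $M>0$.
\end{assumption}

Non-negativity outside $\X$ is also needed for the small-loss bound invoked by
\citet{SV25}. Without it, affine costs would qualify for every $M>0$, although
they can force regret of order $\sqrt T$.

\paragraph{Algorithm and Analysis:} Let $\ell_t=\eps f_t+g_t$ and
$\nabla_t=\nabla\ell_t(x_t)$. Start at any $x_1\in\X$, and let $x_{t+1}$ be the
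Euclidean projection of $x_t-\nabla_t/(4M)$ onto $\X$.

A non-negative function $h$ with $M$-Lipschitz gradient satisfies
\[
 0\le h\big(x-\nabla h(x)/M\big)\le h(x)-\|\nabla h(x)\|^2/(2M).
\]
Applying this to $f_t$ and $g_t$ separately gives
\[
 \|\nabla_t\|^2\le2\eps^2\|\nabla f_t(x_t)\|^2+2\|\nabla g_t(x_t)\|^2
 \le4M\big(\eps^2+g_t(x_t)\big).
\]
Let $x^\star$ be feasible. Since $\ell_t$ is convex and projection does not
increase the distance to $x^\star$,
\[
 \ell_t(x_t)-\ell_t(x^\star)\le\langle\nabla_t,x_t-x^\star\rangle
 \le2M\big(\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2\big)+\frac{\|\nabla_t\|^2}{8M}.
\]
Summing over $t\le n$, we obtain
\[
 \eps\,\Reg_n(x^\star)+\CCV_n\le2MD^2+\tfrac12\eps^2n+\tfrac12\CCV_n.
\]
So \eqref{e:key} holds with $C=2MD^2$, and Lemma~\ref{l:tune} applies.

\begin{theorem}\label{t:smooth}
Let $\beta\in[0,1]$, and choose $\eps$ by \eqref{e:eps} with $C=2MD^2$. Under
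Assumptions~\ref{a:bdd}--\ref{a:smooth}, the above policy satisfies, for every
feasible $x^\star$,
\[
 \Reg_T(x^\star)\le2D\sqrt{2MT}+T^\beta,\qquad\CCV_T\le10\,MD^2\,T^{1-\beta}.
\]
\end{theorem}

\section{Removing the Trade-off by Restarts}\label{s:restart}

Inequality \eqref{e:key} says that a large violation forces a negative regret.
That surplus is enough to pay for a fresh start with half the value of $\eps$.

\paragraph{Algorithm:} Take any of the three policies above, with its constant
$C$. We may assume $T\ge4C$, since otherwise every policy has regret at most
$T\le2\sqrt{CT}$ and CCV at most $4C$. Proceed in phases $k=0,1,\dots$. In phase
$k$, run the policy from scratch with
\[
 \eps_k=2^{-k}\sqrt{C/T}\le\tfrac12 .
\]
End the phase as soon as the violation incurred within it is at least $8C$.

\paragraph{Analysis:} Fix a feasible $x^\star$. Let $R_k$ and $V_k$ be the regret
against $x^\star$ and the violation within phase $k$, and let $K$ be the phase
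containing round $T$. The action $x^\star$ is feasible in each phase, so
\eqref{e:key} gives
\[
 \eps_kR_k+\tfrac12V_k\le C+\eps_k^2T\le2C.
\]
We have $V_k\ge8C$ for $k<K$, and $V_K\ge0$. Therefore
\[
 R_k\le-2^{k+1}\sqrt{CT}\quad(k<K),\qquad R_K\le2^{K+1}\sqrt{CT}.
\]
These bounds add up to $2\sqrt{CT}$. If $K\ge1$, then
$-T\le R_{K-1}\le-2^K\sqrt{CT}$. Hence $K\le\frac12\log_2(T/C)$, which is also
true when $K=0$. Finally, $V_k\le8C+1$ in each of the $K+1$ phases, because
$g_t\le1$. This proves the following result.

\begin{theorem}\label{t:restart}
In the setting of Theorem~\ref{t:expert}, \ref{t:convex} or~\ref{t:smooth}, with
the corresponding $C$ and with $T\ge4C$, the restarted policy satisfies, for every
feasible $x^\star$,
\[
 \Reg_T(x^\star)\le2\sqrt{CT},\qquad
 \CCV_T\le(8C+1)\Big(1+\tfrac12\log_2\frac TC\Big).
\]
For $N$ experts, this is $O(\sqrt{T\ln N})$ regret with $O(\ln N\ln T)$ CCV. In
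dimension $d$, it is $O(\sqrt{dT\ln T})$ regret with $O(d\ln^2T)$ CCV.
\end{theorem}

There is no conflict with the $\Omega(\sqrt T)$ lower bound of \citet{SV24}, whose
construction has dimension at least $T$.

\section{Conclusion}

The regret and CCV guarantees of \citet{SV25} follow from one linear inequality,
which multiplicative weights and gradient descent satisfy when the penalty is
fixed. The same inequality shows that, in fixed dimension, polylogarithmic CCV is
compatible with $\tilde O(\sqrt T)$ regret. We have assumed exact feasibility
throughout, and have not treated the extension to violation budgets in the
appendix of \citet{SV25}. It would be interesting to determine which of the
logarithmic factors in Theorem~\ref{t:restart} are necessary.

\end{document}
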